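# The integrality gap of a time-indexed formulation on random instances, and the limits of preprocessing and cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-indexed formulation for scheduling $n$ jobs on $m$ unrelated machines with independent, uniformly distributed costs. The number of machines and the largest processing time $M$ are fixed, and $n\to\infty$. For uniformly drawn processing times, we determine the optimum and the LP-bound up to an arbitrarily small relative error, provided that $M$ is large and the spare time per job is small compared with $M$. Their ratio tends to $e=2.718\ldots$ in this regime. We also prove a lower bound for branch-and-cut that holds for every $M$, whenever the horizon and the spare time are both linear in $n$. To raise the LP-bound by a constant, a tree that branches on single variables needs exponentially many leaves. This remains true if every node uses variable fixing and all valid inequalities with nonnegative integer coefficients and right-hand side at most $\gamma n$, for a small constant $\gamma$.

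**Mathematics Subject Classification.** 90B35, 90C57, 60C05.

**Keywords.** Unrelated machine scheduling, time-indexed formulation, random instances, integrality gap, valid inequalities, variable fixing.

## 1. Introduction

A time-indexed formulation has one variable for each job, machine and starting period, so it can express an arbitrary cost for each start. Since the work of Dyer and Wolsey [11] and Sousa and Wolsey [16], such formulations have been valued for their strong LP-bounds. Their facets were studied further by Crama and Spieksma [7] and van den Akker *et al.* [17].

Berghman, Spieksma and T'kindt [5] carried this theory over to unrelated machines. They found facets that involve two machines, and combined cutting planes with variable fixing based on reduced costs. On their randomly generated instances the LP-bound is close to the optimum, but the remaining gap is hard to close. On one machine, their cuts close 5.52% of it for 100 jobs and 2.55% for 200 jobs, and none of the larger instances is solved within an hour. They suggest applying variable fixing at every node of the search tree.

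This paper asks how strong the LP-bound is on large instances with random costs, and how much these techniques can add to it. The number of machines and the largest processing time are fixed throughout. There are three results.

1. For random processing times with a wide range and nearly full machines, we determine both the optimum and the LP-bound asymptotically. **The integrality gap tends to $e$** (Theorem 4.1).
2. At any utilization bounded away from 0 and 1, valid inequalities with nonnegative integer coefficients and right-hand side $o(n)$ improve the LP-bound by only $o(1)$. A constant improvement requires **exponentially many leaves** when branching on single variables, even with these inequalities and variable fixing at every node (Theorem 5.1).
3. In the regime of the first result, with linear spare time, such an algorithm therefore needs exponential time to certify more than a fraction $1/e+\varepsilon$ of the optimum (Corollary 5.2).

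The closest results on the optimal value concern one machine without idle time. With unit processing times the problem is the random assignment problem. There is no gap, and the optimum tends to $\pi^2/6$ (Aldous [2]). With processing times $1,2,4,\ldots,2^{n-1}$ it is oriented first-passage percolation on the hypercube, and the optimum tends to 1 (Fill and Pemantle [12]). Theorem 4.1 shows that the value 1 is already approached with bounded processing times. For general combinatorial families, Frankston *et al.* [13] bound the minimum cost up to a constant factor. We use their theorem, but the factor $e$ requires exact constants.

Concerning branch-and-bound, Chvátal [6] gave exponential lower bounds for random knapsack problems with large coefficients. Dey *et al.* show that random binary programs with a fixed number of constraints have small trees with good probability [8], and they construct instances that are hard for general branching [9]. We are not aware of published results of either kind for the random scheduling model studied here.

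Several ideas in the proofs come from earlier work. The upper bounds use the planting method of Achlioptas and Coja-Oghlan [1], in the form given by Mossel *et al.* [14]. Long paths in sparse graphs were used to satisfy all local inequalities by Arora *et al.* [4]. The adversary argument and the closure operation in Section 5.4 are adapted from proof complexity [3, 15].

Section 2 gives the formulation and Section 3 collects known tools. Section 4 determines the gap, with one proof deferred to Appendix A. Section 5 treats cutting planes and preprocessing, and Section 6 concludes.

## 2. Integer programming formulation

There are $n$ jobs, $m$ machines and $T$ periods. Job $j$ takes $p_{jk}\in\{1,\ldots,M\}$ periods on machine $k$. An *option* is a triple $o=(j,k,t)$ with $1\le t\le T-p_{jk}+1$. It occupies periods $t,\ldots,t+p_{jk}-1$ of machine $k$ and has cost $c_o$. The formulation of [5] is

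$$\min\ c\cdot x \tag{2.1}$$

subject to

$$\sum_{o\text{ of job }j}x_o=1\qquad\text{for every job } j, \tag{2.2}$$

$$\sum_{o\text{ occupying }(k,t)}x_o\le 1\qquad\text{for every machine }k\text{ and period }t, \tag{2.3}$$

$$x_o\in\{0,1\}\qquad\text{for every option }o. \tag{2.4}$$

Its solutions are *schedules*, and $P_m$ is their convex hull. We write $z_{\rm IP}$ for the optimum, and $z_{\rm LP}$ for the optimum when (2.4) is replaced by $x\ge0$. The left-hand side of (2.3) is the *load* of a period. The *mass* of a set of options is the sum of their variables.

"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, all other parameters being fixed. We write $(a)_r=a(a-1)\cdots(a-r+1)$ and use $(a)_r\ge(a/e)^r$ for integers $0\le r\le a$. By convention $0^0=1$.

## 3. Known results

A *pseudo-schedule* is a set of non-overlapping options on one machine, in which a job may occur any number of times. The matrix of (2.3) is an interval matrix, which gives the following fact (see [18]).

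**Fact 3.1.** *A nonnegative vector on the options of one machine that satisfies (2.3) is a convex combination of pseudo-schedules.*

**Theorem 3.2** ([13], Theorem 1.7 and the remark after it). *There is an absolute constant $C_0$ with the following property. Let $F$ be drawn uniformly from a finite list of sets of size at most $\ell$, repetitions allowed. Suppose that $\Pr(A\subseteq F)\le\kappa^{-|A|}$ for every set $A$. Give the elements independent costs, all uniform on $[0,1]$ or all exponential with mean 1. Then, with probability tending to 1 as $\ell\to\infty$, some set in the list has total cost at most $C_0\ell/\kappa$.*

We often describe a machine by a *word*. This is a sequence of idle letters, each of length 1, and job letters, processed consecutively from time 0.

**Fact 3.3.** *Arrange $N$ letters, $n_i$ of them of kind $i$, in uniformly random order. Prescribe $r$ distinct starting times and a kind for each, with $r_i$ of kind $i$. The probability that all these prescriptions are met is at most $\prod_i(en_i/N)^{r_i}$.*

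Indeed, such a word is determined by the order of its other letters. The probability is therefore at most $\prod_i(n_i)_{r_i}/(N)_r$.

## 4. The integrality gap

### 4.1. Example

Take one machine with $T=\sum_jp_j$, and costs uniform on $[0,1]$. A given schedule costs at most $z$ with probability at most $z^n/n!$. As there are $n!$ schedules, $z_{\rm IP}\ge1-o(1)$ w.h.p.

The relaxation can also use pseudo-schedules, of which there are roughly $n^n$. The same count then suggests $z_{\rm LP}\approx1/e$. Neither estimate is exact in general, since unit processing times give $z_{\rm LP}=z_{\rm IP}\to\pi^2/6$. We show that both become exact when the processing times take many values.

### 4.2. The limiting values

Draw the $p_{jk}$ independently and uniformly from $\{1,\ldots,M\}$, and the costs independently and uniformly from $[0,1]$. Put

$$q_j=\min_kp_{jk},\qquad T=\Big\lfloor\frac{\sum_jq_j+\sigma n}{m}\Big\rfloor .$$

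Thus $\sigma$ is the spare time per job. We assume that $\sigma>0$, or that $\sigma=0$ and $m=1$. Define

$$\varphi=\frac{\sigma}{1+\sigma},\qquad g(\sigma)=(1-\varphi)\varphi^{\sigma}=\frac{\sigma^\sigma}{(1+\sigma)^{1+\sigma}}.$$

Then $g(0)=1$ and $1/(e(1+\sigma))\le g(\sigma)\le1$.

**Theorem 4.1.** *For every $m$ and every $\varepsilon>0$ there is a $\delta>0$ such that, for all fixed $M$ and $\sigma$ with $(1+\sigma)/M\le\delta$, w.h.p.*

$$\Big|\frac{z_{\rm IP}}{m\,g(\sigma)}-1\Big|\le\varepsilon\qquad\text{and}\qquad\Big|\frac{e\,z_{\rm LP}}{m\,g(\sigma)}-1\Big|\le\varepsilon .$$

In the example, then, the two values tend to 1 and $1/e$ as first $n$ and then $M$ tend to infinity.

Let $a^*$ assign each job to a fastest machine, breaking ties uniformly at random. By the law of large numbers, w.h.p. each machine receives $n/m+o(n)$ jobs and has $\sigma n/m+o(n)$ spare periods. Moreover, at most a fraction $2m/M$ of its jobs have any one length.

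### 4.3. Lower bounds

Write $g=g(\sigma)$ and $s=mT-\sum_jq_j\le\sigma n$. Put $w_{jk}=\varphi^{\,p_{jk}-q_j}$ and $v_j=\sum_{k\ne a^*(j)}w_{jk}$. Summing over ordered pairs of machines gives $\mathbb Ev_j\le m^2(1+\sigma)/M\le m^2\delta$. By symmetry and the law of large numbers, w.h.p.

$$\sum_jv_j\le2m^2\delta n,\qquad \sum_jw_{jk}\le W:=(1+2m^2\delta)\frac nm\quad\text{for all }k.$$

Fix processing times with these properties and those of $a^*$.

*The relaxation.* Let $\beta=eW/g$. Give a pseudo-schedule with $i$ idle periods on machine $k$ the weight

$$\varphi^{\,i}\prod_{o=(j,k,t)}(1-\varphi)\frac{w_{jk}}{W}\,\beta e^{-\beta c_o},$$

where the product runs over its options. We have $\mathbb E\,\beta e^{-\beta c_o}\le1$. Also, $\varphi$ and the numbers $(1-\varphi)w_{jk}/W$ sum to at most 1, so they can be read as probabilities of letters. Hence the expected total weight on a machine is at most 1, and w.h.p. every weight is at most $n$.

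Decompose an LP-solution $x$ by Fact 3.1. Take logarithms of the weights, average, and sum over the machines. The exponents of $\varphi$ add up to $s$, so

$$n\ln(\beta g/W)-\beta\,c\cdot x\le m\ln n .$$

(If $\sigma=0$, no idle period occurs in the decomposition.) Therefore

$$z_{\rm LP}\ge\frac{(1-o(1))\,mg}{e(1+2m^2\delta)}.$$

*The integer program.* Consider an assignment $a$ that gives machine $k$ a total of $n_k$ jobs and $s_k\ge0$ idle periods. It yields $\prod_kn_k!\binom{n_k+s_k}{n_k}$ schedules. Since $\binom{n_k+s_k}{n_k}(1-\varphi)^{n_k}\varphi^{s_k}\le1$, the binomial coefficients have product at most $g^{-n}\prod_jw_{j,a(j)}$.

Suppose that $a$ differs from $a^*$ on $h$ jobs. Then every $n_k$ is at least $n/m-h-o(n)$. Multinomial coefficients are nondecreasing in each part, so $n!/\prod_kn_k!\ge m^{\,n-mh-o(n)}$. Summing over $a$, the number of schedules is at most

$$n!\,(mg)^{-n}e^{o(n)}\prod_j(1+m^mv_j)\le n!\,(mg)^{-n}\exp\big(2m^{m+2}\delta n+o(n)\big).$$

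Each schedule costs at most $z$ with probability at most $z^n/n!$. Hence $z_{\rm IP}\ge(1-\varepsilon)mg$ w.h.p., provided that $2m^{m+2}\delta<\varepsilon$.

### 4.4. Upper bounds

One construction gives both upper bounds. Put $d_1=e$ and $d_K=(eK)^{2/K}$ for $K\ge2$. Then $1\le d_K\le6$, and $d_K\to1$ as $K\to\infty$.

**Proposition 4.2.** *For every integer $K\ge1$, every $\mu\ge1$ and every $\varepsilon>0$, there is a $\delta>0$ with the following property. Fix $M$. Consider single-machine instances with at most $\mu n/M$ jobs of each length in $\{1,\ldots,M\}$, and with $T=\sum_jp_j+s$, where $s\ge0$ and $(1+s/n)/M\le\delta$. Let the costs be independent and uniform on $[0,1]$. Then w.h.p. the relaxation has a solution whose entries are multiples of $1/K$ and whose cost is at most $(1+\varepsilon)\,d_K\,g(s/n)/e$.*

The proof is in Appendix A. Apply the proposition with $\mu=2m$ to each machine and the jobs that $a^*$ assigns to it. Taking $K=1$ bounds $z_{\rm IP}$, and taking $K$ large bounds $z_{\rm LP}$. This completes the proof of Theorem 4.1. ∎

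## 5. Cutting planes and preprocessing

### 5.1. The lower bound

In this section the processing times need not be random. Fix $m$, $M$, $B\ge1$ and $\zeta>0$, and assume the following.

- **(A1)** $T\le Bn$.
- **(A2)** Some assignment of jobs to machines leaves at least $\zeta n$ spare periods on every machine.
- **(A3)** The costs are independent, and $c_o$ is uniform on $[0,b_o]$ for some $b_o\in[1,B]$.

The processing times and horizon used in [5] satisfy (A1) and (A2) w.h.p. Under these assumptions $z_{\rm LP}$ is w.h.p. of constant order.

Call an inequality $\alpha\cdot x\le\alpha_0$ that is valid for $P_m$ *$r$-local* if one of the following holds:

- $\alpha$ is a nonnegative integer vector and $\alpha_0\le r$;
- $\alpha$ is nonzero only on the options of at most $r$ jobs.

The Sousa–Wolsey inequalities, the facets of [17] and the two-machine facets of [5] are all 2-local. For a set $F$ of fixed variables, let $z_r(F)$ be the LP-bound under $F$ after adding all $r$-local inequalities. It is $+\infty$ if that program is infeasible.

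An *$r$-local certificate for $z$* is a finite tree whose root has $F=\emptyset$. Each node is of one of three types:

- a *branching*, with two children that add $x_o=0$ and $x_o=1$ to $F$;
- a *fixing*, with one child that adds $x_o=v$, allowed if $z_r(F\cup\{x_o=1-v\})>z$;
- a *leaf*, allowed if $z_r(F)>z$.

Fixing by reduced costs or by Driebeek's penalties [10], against any upper bound that is at least $z$, is a special case of a fixing. Consider a branch-and-cut algorithm that uses these rules, branches on single variables and adds only $r$-local cuts. A completed run contains such a certificate for every $z<z_{\rm IP}$, even if the algorithm is given an optimal schedule in advance.

**Theorem 5.1.** *Assume (A1)–(A3). For every $\varepsilon>0$ there is a $\gamma>0$ such that, w.h.p., $z_{\gamma n}(\emptyset)\le z_{\rm LP}+\varepsilon$ and every $\gamma n$-local certificate for $z_{\rm LP}+\varepsilon$ has at least $2^{\gamma n}$ leaves.*

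The instances of Section 4 with $\sigma>0$ satisfy (A1)–(A3) w.h.p., so Theorems 4.1 and 5.1 combine as follows.

**Corollary 5.2.** *For every $m$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. In the model of Section 4, if $\sigma>0$ and $(1+\sigma)/M\le\delta$, then for some $\gamma>0$, w.h.p. every $\gamma n$-local certificate for $(1/e+\varepsilon)z_{\rm IP}$ has at least $2^{\gamma n}$ leaves.*

The rest of this section proves Theorem 5.1. We construct a nearly optimal LP-solution that satisfies all local inequalities, and then repair it after each branching. Assume $\varepsilon\le1$. Constants are chosen in order of appearance, and all statements hold w.h.p.

### 5.2. A nearly optimal solution with slack

The *zone* consists of the last $\lfloor\zeta n/2\rfloor$ periods of machine 1. Divide it into *cells* of $M$ periods. To *park* a job in a cell is to start it in the first period of that cell.

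**Lemma 5.3.** *Fix an integer $h\ge1$ and a set $Z$ of at least $\theta n$ cells, where $\theta>0$. There are constants $\gamma',C'>0$ such that w.h.p. each job $j$ has a list $N(j)$ of $h+2$ cells of $Z$, with*

$$|N(X)|\ge h|X|\ \text{ for every set $X$ of at most $\gamma'n$ jobs},\qquad\sum_ja_j^2\le C'/n .$$

*Here $N(X)=\bigcup_{j\in X}N(j)$, and $a_j$ is the largest cost of parking $j$ in its list.*

*Proof.* Choose the $h+2$ cells with the smallest values of $c_o/b_o$. These lists are independent and uniformly random. The probability that some set of $i$ jobs fails to expand is at most

$$\binom ni\binom{|Z|}{hi}\Big(\frac{hi}{|Z|}\Big)^{(h+2)i}\le(Ci/n)^i$$

for a constant $C$. The sum over $i\le\gamma'n$ is $o(1)$ if $\gamma'$ is small. The $a_j$ are independent with $\mathbb Ea_j^4=O(n^{-4})$, so Chebyshev's inequality gives the second claim. ∎

Use the assignment of (A2). On each machine, arrange its jobs and idle periods in random order within the first $T-\lfloor\zeta n/2\rfloor$ periods. By Fact 3.3, Theorem 3.2 applies with $\kappa=\zeta n/(2e)$. So some schedule $y$ avoids the zone and costs at most a constant $C_1\ge1$. In particular $z_{\rm LP}\le C_1$.

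Put $\tau=\varepsilon/(4C_1)$. Take disjoint sets $Z_1,Z_2,Z_3$ of $\lceil\zeta n/(10M)\rceil$ cells each. Apply Lemma 5.3 to each with $h=\lceil1/\tau\rceil$, and let $\gamma_1,C_2$ be the resulting constants. Choose

$$0<\theta\le\min\Big\{\frac\tau2,\ \frac{\zeta}{10M},\ \frac{\gamma_1}{3M},\ \frac{\varepsilon^2}{48MC_2}\Big\},$$

and let $Z_0$ be a further set of $\lceil\theta n\rceil$ cells.

Let $x^*$ be an optimal LP-solution with the options that meet $Z_0$ deleted. The deleted mass is at most $M|Z_0|$. Consider the vector

$$(1-\theta)\big((1-\tau)x^*+\tau y\big).$$

Its loads are at most $1-\theta$ everywhere, and at most $1-\tau$ in the zone. Job $j$ falls short of (2.2) by some $e_j\in[\theta,1]$, and $\sum_je_j\le3M\theta n$.

For $i=1,2,3$, distribute mass $e_j/3$ of each job over its list in $Z_i$, so that no cell receives more than $\tau/2$. This is possible by the weighted form of Hall's theorem. Indeed, a set $X$ of at most $\gamma_1n$ jobs has supply at most $|X|/3$ and neighbouring capacity at least $|X|/2$. A larger set has supply at most $M\theta n\le\gamma_1n/3$ and capacity at least $\lfloor\gamma_1n\rfloor/2$. By Cauchy–Schwarz, the added cost is at most $\sqrt{3M\theta C_2}\le\varepsilon/4$.

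We obtain an LP-solution $x^1$ that avoids $Z_0$, costs at most $z_{\rm LP}+\varepsilon/2$, and has loads at most $1-\theta$. Every job has mass at least $\theta/3$ outside any two of its options.

### 5.3. Satisfying the local inequalities

Apply Lemma 5.3 to $Z_0$ with $h=3$. From now on, $N(j)$ and $a_j$ refer to these lists, and their constants are $\gamma_0$ and $C_3$. Choose $\iota>0$ with

$$4\iota\le\gamma_0/2,\qquad\sqrt{4\iota C_3}\le\varepsilon/8 .$$

We will set aside at most $\iota n$ *irregular* jobs.

Cut each machine into *blocks* of $L$ periods, allowing shorter blocks at the two ends. For one of the $L$ possible offsets, the options crossing a boundary have $x^1$-mass at most $Mn/L$. The options of cost above $\Lambda/n$ have mass at most $(C_1+1)n/\Lambda$. Delete both kinds.

Call a job irregular if it loses more than $\theta'=\min\{\theta/12,\ \varepsilon/(8C_1+8)\}$ of its mass. For sufficiently large constants $L$ and $\Lambda$, there are at most $\iota n/2$ such jobs.

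Let $G$ be the bipartite multigraph on jobs and blocks that has one edge for every option of cost at most $\Lambda/n$ lying inside a block. For a fixed offset, it has $O(n)$ nodes and at most $L$ potential edges between two nodes. Its edges appear independently, each with probability at most $\Lambda/n$. Put $J=\lceil4/\theta\rceil$ and $\rho=1/(6J+9)$. The following statements hold w.h.p. for all $L$ offsets.

**(a)** For a large constant $\Delta$, at most $\iota n/4$ jobs have degree above $\Delta$ or are adjacent to a block of degree above $\Delta$. This follows from Chebyshev's inequality, since the degrees on each side are independent and have bounded moments.

**(b)** Only $o(n)$ jobs lie on cycles of length at most $2J+3$, since the expected number of such cycles is $O(1)$.

**(c)** For some $\gamma_2>0$, every set of $v\le\gamma_2n$ nodes spans at most $(1+\rho)v$ edges. A union bound gives failure probability at most $\sum_{v\le\gamma_2n}\big(C(v/n)^\rho\big)^v=o(1)$, for a constant $C$.

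Declare the jobs in (a) and (b) irregular too, and remove all irregular jobs. Rescale each remaining, *regular*, job to mass 1, and call the resulting vector $x$. It avoids $Z_0$ and costs at most $z_{\rm LP}+3\varepsilon/4$. Its loads are at most $1-\theta/2$, and each regular job has mass at least $\theta/4$ outside any two options.

**Lemma 5.4.** *Let $X$ be a set of at most $\gamma_2n/(\Delta+1)$ regular jobs. The restriction of $x$ to $X$ is a convex combination of schedules of the jobs in $X$.*

*Proof.* Let $H\subseteq G$ be formed by the options of $X$ in the support of $x$. It has at most $\gamma_2n$ nodes. A *state* of a job is a choice of exactly one incident edge. A state of a block is a set of non-overlapping incident edges. Any vector satisfying the constraints of one node is the vector of marginals of a random state of that node; for blocks this is Fact 3.1.

We prove the following claim for every edge set $E$ of $H$, by induction on $|E|$. There is a joint distribution of states, with marginals $x$ at every node, in which the two ends of each edge of $E$ agree on whether it is chosen. Taking all edges proves the lemma. The empty case is clear.

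Suppose that some node has exactly one edge in $E$. Apply induction without that edge. Then redraw the state of the node, conditionally on the decision made at the other end of the edge.

Otherwise, every node touched by $E$ has degree at least 2 in $E$. We claim that $E$ contains a path

$$b_0,\ j_1,\ b_1,\ \ldots,\ j_J,\ b_J$$

of blocks and jobs, all of degree 2, whose two outer edges lead to nodes outside the path. If a component is a cycle, this follows from (b). If not, suppress all nodes of degree 2. The resulting multigraph has minimum degree at least 3. By (c), its number of edges exceeds its number of nodes by at most $\rho|E|$. It therefore has at most $3\rho|E|$ edges. One of them represents at least $2J+3$ edges of $E$, which gives the path.

Apply induction after removing from $E$ all edges incident to the path. Independently choose $i\in\{1,\ldots,J\}$ uniformly. Define new marginals at the nodes of the path as follows.

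- The two path edges at $j_i$ get value 0.
- All other inner edges of the path are multiplied by $J/(J-1)$.
- At each job on the path, the remaining edges are rescaled to make the total 1.
- All other values, including those of the outer edges, are unchanged.

These marginals are feasible at each node, because of the slacks $\theta/2$ and $\theta/4$. Their average over $i$ is $x$.

Using them, redraw $b_0,j_1,\ldots,b_{i-1}$ in this order, each conditionally on the preceding node's decision about their common edge. Redraw $b_J,\ldots,b_i$ in the same way from the other end, and draw $j_i$ independently. Both ends reject each of the two path edges at $j_i$. Thus all edges of $E$ agree. ∎

### 5.4. Branching and fixing

For a set $U$ of jobs, put $\Psi(U)=|N(U)|-2|U|$. Adding one job raises $\Psi$ by at most 3. Also, $|U|\le\Psi(U)$ whenever $|U|\le\gamma_0n$. Call $U$ *closed* if

$$|N(X)\setminus N(U)|\ge2|X|\quad\text{for all $X$ disjoint from $U$ with }|X|\le\gamma_0n/2 .$$

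Suppose that $|U|\le\gamma_0n$ and $\Psi(U)\le\gamma_0n/2$. Then $|U|\le\gamma_0n/2$. Adding a set $X$ that violates the condition lowers $\Psi$ and keeps the size at most $\gamma_0n$. Repeating this gives a closed set $U'\supseteq U$ with $|U'|\le\Psi(U')\le\Psi(U)$, which we call a *closure* of $U$.

We maintain a closed set $U$ containing the irregular jobs, and one *settled* option for each job in $U$. Settled options overlap neither each other nor any support option of a job outside $U$. Those in $Z_0$ use cells of $N(U)$.

The *current point* $\hat x$ consists of the settled options together with $x$ on the jobs outside $U$. It is an LP-solution. An option of a job $j\notin U$ is *open* if it is in the support of $x$, or if it parks $j$ in a cell of $N(j)\setminus N(U)$. Every option that is not open has value 0 or 1 in $\hat x$.

Initially, let $U$ be a closure of the irregular jobs. Hall's theorem parks them in distinct cells of their lists.

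A *move* sets an open option $o$ of a job $j$ to a prescribed value, 0 or 1. Let $D$ consist of $j$ and the jobs outside $U$ that have a support option overlapping $o$. Then $|D|\le\Delta+1$. Let $U'$ be a closure of $U\cup D$. If the prescribed value is 1, settle $j$ at $o$.

Park all remaining jobs of $U'\setminus U$ in distinct cells of their lists outside $N(U)$. If $o$ lies in $Z_0$, also avoid its cell. Hall's condition holds because $U$ is closed: a nonempty set $X$ of these jobs has at least $2|X|-1\ge|X|$ available cells. Now replace $U$ by $U'$.

A move preserves the stated properties. Afterwards $o$ is not open, and an option that is not open never becomes open or changes its value.

Choose $\gamma>0$ with

$$6(\Delta+1)\gamma\le\iota,\qquad2\gamma\Lambda\le\frac\varepsilon8,\qquad(2\Delta+1)\gamma\le\min\Big\{\frac{\gamma_2}{\Delta+1},\frac{\zeta}{2M}\Big\}.$$

During the first $2\gamma n$ moves we have $\Psi(U)\le4\iota n\le\gamma_0n/2$, so all required closures exist. Moreover,

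$$c\cdot\hat x\le c\cdot x+\sum_{j\in U}a_j+2\gamma\Lambda\le z_{\rm LP}+\varepsilon . \tag{5.1}$$

We next check that $\hat x$ satisfies every $\gamma n$-local inequality. Any schedule of at most $\zeta n/(2M)$ jobs extends to a full schedule. To see this, insert the other jobs from left to right on the machines given by (A2); each existing option wastes fewer than $2M$ periods. Together with Lemma 5.4, this shows that the restriction of $\hat x$ to any set of at most $(2\Delta+1)\gamma n$ jobs is the restriction of a point of $P_m$. This handles inequalities on at most $\gamma n$ jobs.

Now let $\alpha$ be a nonnegative integer vector with $\alpha_0\le\gamma n$. Let $A$ be the set of options with $\alpha_o\ge1$ and $\hat x_o>0$. Each shares a job or a period with at most $2\Delta$ others. If $|A|>(2\Delta+1)\gamma n$, then $A$ contains $\lfloor\gamma n\rfloor+1$ compatible options. These extend to a schedule that violates the inequality, which is impossible. So $A$ involves at most $(2\Delta+1)\gamma n$ jobs. The preceding paragraph and $\alpha\ge0$ then give $\alpha\cdot\hat x\le\alpha_0$.

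With (5.1), the initial point proves the first claim of the theorem. For the second, descend a certificate for $z_{\rm LP}+\varepsilon$. Keep a current point that satisfies the node's fixings, with no fixed variable open. While fewer than $\gamma n$ moves have been made, (5.1) shows that the node is not a leaf.

If the node's variable is not open, follow its value in $\hat x$. A fixing cannot exclude that value. If the variable is open, a move provides a point of cost at most $z_{\rm LP}+\varepsilon$ for each of its two values. The node must then be a branching, and we follow both children. Each of the resulting paths passes through $\lceil\gamma n\rceil$ such branchings, so the certificate has at least $2^{\gamma n}$ leaves. ∎

## 6. Conclusion

With independent uniform costs, widely varying processing times and nearly full machines, the time-indexed relaxation recovers a fraction $1/e$ of the optimum in the limit. Under the much weaker assumptions (A1)–(A3), local cuts, variable fixing and a subexponential amount of branching on single variables leave its bound asymptotically unchanged.

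These results are asymptotic, and the constants $\delta$ and $\gamma$ are small. Theorem 4.1 does not give the gap for the parameters used in [5], and it would be interesting to determine the gap at every utilization. Theorem 5.1 does not cover dense cuts with large right-hand sides or branching on general disjunctions. Whether those can close the gap efficiently is open.

## Appendix A. Proof of Proposition 4.2

It suffices to treat exponential costs of mean 1, since $1-e^{-c}\le c$ is then uniform. We assume $\varepsilon\le1/2$ and prove the bound with $1+O(\varepsilon)$, where the implied constant is absolute.

Write $\sigma=s/n$, $N=n+s$, $\varphi=s/N$, $g=g(\sigma)$ and $\ell=Kn$. Let $n_p$ be the number of jobs of length $p$.

### A.1. Random $K$-fold schedules

Draw $K$ independent, uniformly random words. Each has $s$ idle letters and $n_p$ job letters of length $p$, for every $p$. For each $p$, label the $Kn_p$ letters of length $p$ uniformly at random, using every job of that length exactly $K$ times. Call the outcome $\omega$.

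The $\ell$ job letters are its *positions*, indexed by word and by rank within the word. Each position defines an option. Giving weight $1/K$ to every position yields an LP-solution $x(\omega)$, whose support we denote by $S(\omega)$.

The *predecessor* of a position is the previous position in its word, if there is one. Let $G_i$ be the number of idle letters immediately before position $i$.

**Lemma A.1.** *Given the words, $r$ specified positions of length $p$ receive prescribed labels with probability at most $(d_K/n_p)^r$. Consequently, for every set $A$ of options,*

$$\Pr(A\subseteq S(\omega))\le(17K/N)^{|A|}. \tag{A.1}$$

*Proof.* For $K=1$ the probability is at most $1/(n_p)_r\le(e/n_p)^r$. For $K\ge2$ it is largest when the prescribed labels are as evenly distributed as possible. Hence it is at most

$$n_p^{-r}\prod_{i=0}^{r-1}\frac{K-\lfloor i/n_p\rfloor}{K-i/n_p}.$$

Every factor of the product is at least 1. If $r\le Kn_p/2$, each is at most $1+2/K\le d_K$. Otherwise, bound the product by that of all $Kn_p$ factors, which is at most $(K!\,e^K/K^K)^{n_p}\le(eK)^{n_p}\le d_K^r$.

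For (A.1), choose a word for each option of $A$, apply Fact 3.3, and use $e\,d_K\le17$. ∎

We will compare each word with an infinite word of independent letters. In it, a letter is idle with probability $\varphi$, and is a job letter of length $p$ with probability $n_p/N$. Conditioning its first $N$ letters to have the required counts gives our distribution. These counts are a mode of the multinomial distribution, so they have probability at least $(N+1)^{-M-1}$. The comparison therefore loses only a factor $n^{O(1)}$. In the infinite words, the $G_i$ are independent and geometric with mean $\sigma$.

Let $u(t)$ be the probability that some prefix of the infinite word has total length $t$, with $u(t)=0$ for $t<0$. We claim that

$$u(t)\le\varphi^t+4\mu^2\delta\qquad(t\ge0). \tag{A.2}$$

The mean job length is at least $M/(2\mu)$, so the mean letter length is at least $M/(2\mu(1+\sigma))$. By Wald's identity, any $M$ consecutive values of $u$ sum to at most $4\mu(1+\sigma)$. A job letter therefore ends at a given time $t$ with probability

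$$\sum_p\frac{n_p}{N}\,u(t-p)\le\frac{4\mu^2}{M}.$$

Summing over the number of idle letters after the last job letter multiplies this by at most $1+\sigma$. Adding the all-idle prefix gives (A.2).

### A.2. Overlaps consist of long runs

**Lemma A.2.** *Let $\xi,\theta\in(0,1/2)$, and let $\delta$ be sufficiently small in terms of $K,\mu,\xi,\theta$. For large $n$, there is a set of* good *outcomes, of probability at least $1/2$, with the following property. Let $\omega_0$ be good, let $I$ be a set of its positions with distinct options, and let $A$ be the set of these options. Then*

$$\Pr(A\subseteq S(\omega))\le n^{O(1)}(K/\xi)^{\theta\ell}\,(d_K/N)^{|I|}\prod_{i\in I}\psi_i ,$$

*where $\psi_i=\xi+\varphi^{G_i}$ if the predecessor of $i$ belongs to $I$, and $\psi_i=\xi$ otherwise. Here the $G_i$ are those of $\omega_0$.*

*Proof.* Put $D=\lceil(1+\sigma)\ln(2K/\xi)\rceil$. Then $K\varphi^D\le\xi/2$, and $D/M\to0$ as $\delta\to0$. Call a position *crowded* if it starts before time $D$, or if it starts between $0$ and $D-1$ time units after the end of a position other than its predecessor. An outcome is good if it has at most $\theta\ell$ crowded positions.

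We first bound the expected number of crowded positions. Let $\lambda>0$ be small, and take $\delta$ so small that $D\le\lambda M$. Call a position *short* if its length is below $\lambda M$, and *long* otherwise. There are at most $\mu\lambda\ell$ short positions.

Set aside the first position of each word, the last $\lambda n$ positions of each word, and the positions with a short predecessor. These number at most $K+(1+\mu)\lambda\ell$. Any remaining position can be crowded only by a position of another word. A short position crowds at most one remaining position in each word, which accounts for at most $K\mu\lambda\ell$ more.

Now fix a rank $i$ that is neither first nor among the last $\lambda n$ of its word. Condition on the other words, on the locations of the idle letters in its own word, and on the job lengths before its predecessor. Its starting time then ranges over $M$ consecutive values, each of probability at most $\mu/(\lambda M)$. At most $3K/\lambda$ long positions of other words end in the relevant window, and each accounts for at most $D$ of these values. So a long position of another word crowds $i$ with probability at most $3K\mu D/(\lambda^2M)$.

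Choosing first $\lambda$ and then $\delta$ small makes the expected number of crowded positions at most $\theta\ell/2$. Markov's inequality shows that good outcomes have probability at least $1/2$.

To bound $\Pr(A\subseteq S(\omega))$, pass to the infinite words. Assign the options of $A$ to words in order of starting time. By Lemma A.1, an option of length $p$ contributes a factor at most

$$\frac{n_p}{N}\cdot\frac{d_K}{n_p}\cdot u(t).$$

Here $t$ is its distance from the end of the last option assigned to the same word, or from time 0 if there is none.

Whatever the earlier assignments, the sum of $u(t)$ over the $K$ words is at most $K\le(K/\xi)\psi_i$. Suppose that $i$ is not crowded in $\omega_0$. Then every distance is negative or at least $D$, except possibly one distance $G_i$, which comes from the predecessor of $i$. By (A.2), the sum is at most $\psi_i$ once $4K\mu^2\delta\le\xi/2$. Multiplying these bounds proves the lemma. ∎

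### A.3. Planting

Let $\nu$ be the uniform distribution on good outcomes, and put

$$\beta=\frac{e\,n}{(1+\varepsilon)\,d_K\,g}.$$

Draw $\omega_0$ from $\nu$ and, independently, exponential costs $c^1$ of mean 1. Define $c'$ by dividing the costs on $S(\omega_0)$ by $\beta$ and leaving the others unchanged. Finally, draw $\omega_1$ from the conditional distribution of $\omega_0$ given $c'$.

The pairs $(\omega_1,c')$ and $(\omega_0,c')$ have the same distribution. By Chebyshev's inequality, w.h.p.

$$c'\cdot x(\omega_1)\le(1+\varepsilon)\,n/\beta . \tag{A.3}$$

**Lemma A.3.** *For every $\eta>0$, if $\delta$ is sufficiently small in terms of $K,\mu,\varepsilon,\eta$, then w.h.p. $|S(\omega_1)\cap S(\omega_0)|\le\eta\ell$.*

*Proof.* Let $f(c)=\beta e^{-(\beta-1)c}$. The density of $c'$ relative to independent exponential costs of mean 1 is

$$Z=\sum_\omega\nu(\omega)\prod_{o\in S(\omega)}f(c'_o).$$

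Hence $\Pr(Z<1/n)\le1/n$. Given $c'$, the probability that $\omega_1=\omega$ is the term of $\omega$ divided by $Z$.

Condition on $\omega_0$ and on the costs in $S(\omega_0)$, and fix $A\subseteq S(\omega_0)$. The factors $f(c'_o)$ outside $S(\omega_0)$ are independent with mean 1. So the probability that $S(\omega_1)\cap S(\omega_0)=A$ and $Z\ge1/n$ is at most

$$\min\{1,nW_A\}\le(nW_A)^t,\qquad W_A=\nu(A\subseteq S(\omega))\prod_{o\in A}f(c'_o),$$

where we take $t=\varepsilon/8$.

Represent $A$ by a set $I$ of positions, and apply Lemma A.2. Conditioning on good outcomes loses at most a factor 2. Average over the costs in $S(\omega_0)$, and then over $\omega_0$ by comparison with the infinite words. The probability of an overlap larger than $\eta\ell$ is at most

$$\frac1n+n^{O(1)}(K/\xi)^{\theta\ell}\sum_{|I|>\eta\ell}b^{|I|}\,\xi^{tR(I)}\,(\xi^t+h)^{|I|-R(I)}. \tag{A.4}$$

Here $R(I)$ is the number of maximal runs of consecutive positions in $I$, and

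$$b=\Big(\frac{\beta d_K}{N}\Big)^t\frac{\beta}{\beta+t(\beta-1)}=\frac{1+o(1)}{1+t}\Big(\frac{e}{(1+\varepsilon)\varphi^\sigma}\Big)^t,\qquad h=\mathbb E\,\varphi^{tG},$$

with $G$ geometric of mean $\sigma$.

Put $Y=G\ln(1/\varphi)$, with $Y=0$ if $\sigma=0$. Then

$$\mathbb EY=\sigma\ln(1+1/\sigma)\le1,\qquad\mathbb EY^2=(\sigma+2\sigma^2)\ln^2(1+1/\sigma)\le3 .$$

Thus $1/2\le h\le\varphi^{\sigma t}e^{3t^2/2}$. Using $e^t/(1+t)\le e^{t^2/2}$ and $\ln(1+\varepsilon)\ge\varepsilon/2$, we obtain

$$bh\le(1+o(1))\,e^{-t\varepsilon/2+2t^2}=(1+o(1))\,e^{-\varepsilon^2/32}.$$

For small $\xi$ and large $n$, it follows that $b(\xi^t+h)\le e^{-\varepsilon^2/40}$. Each term of the sum in (A.4) is then at most $e^{-\eta\varepsilon^2\ell/40}(2\xi^t)^{R(I)}$.

A set $I$ is determined by the first and last positions of its runs. Therefore

$$\sum_I(2\xi^t)^{R(I)}\le\sum_R\binom{\ell}{R}^2(2\xi^t)^R\le\exp\big(2\ell\sqrt{2\xi^t}\big).$$

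Choose $\xi$ with $2\sqrt{2\xi^t}\le\eta\varepsilon^2/100$. Then choose $\theta$ with $\theta\ln(K/\xi)\le\eta\varepsilon^2/100$, and finally choose $\delta$ by Lemma A.2. Expression (A.4) tends to zero. ∎

### A.4. Paying for the overlap

Take $\eta=\varepsilon^2/(68e^2C_0K^2)$. Given $c^1$, call a good outcome $\omega_0$ *helpful* if there is an outcome $\omega$ such that

- $F=S(\omega)\cap S(\omega_0)$ has at most $\eta\ell$ elements, and
- the part of $x(\omega)$ outside $F$ has $c^1$-cost at most $(1+\varepsilon)n/\beta$.

The costs $c'$ and $c^1$ agree outside $S(\omega_0)$. By (A.3), Lemma A.3 and Markov's inequality, w.h.p. $c^1$ is such that at least half of the good outcomes are helpful.

Fix such a $c^1$, and choose one $\omega$ for each helpful $\omega_0$. If $\omega_0$ is uniform among the helpful outcomes, then $F\subseteq S(\omega_0)$ and (A.1) give, for nonempty $A$,

$$\Pr(A\subseteq F)\le4(17K/N)^{|A|}\le(68K/N)^{|A|}.$$

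Let $c^2$ be a second, independent family of exponential costs of mean 1. By Theorem 3.2, w.h.p. one of these sets $F$ has $c^2$-cost at most

$$\frac{68C_0\eta K^2}{1+\sigma}\le\frac{\varepsilon^2g}{e}.$$

The costs $c_o=\min\{c^1_o/(1-\varepsilon),\ c^2_o/\varepsilon\}$ are independent and exponential with mean 1. For the outcome $\omega$ belonging to this $F$,

$$c\cdot x(\omega)\le\frac{(1+\varepsilon)n}{(1-\varepsilon)\beta}+\frac{\varepsilon g}{e}=(1+O(\varepsilon))\frac{d_Kg}{e}.$$

The entries of $x(\omega)$ are multiples of $1/K$, which proves Proposition 4.2. ∎
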